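\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,linesnumbered,noend]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Example}{Example}
\newcommand{\del}{\mathit{del}}
\newcommand{\smAP}{$\langle|\Sigma|,m\rangle$-AP}

\begin{document}
\title{Hardness and Tractability of $k$-Anonymity: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table is $k$-anonymous when each of its rows occurs at least $k$ times. The
$k$-anonymity problem asks to reach this condition by suppressing as few entries
as possible. Beretta, Bonizzoni, Della Vedova, Dondi and Pirola proved that it is
fixed-parameter tractable when the number $m$ of columns and the maximum number
$|\Sigma|$ of values in a column are both parameters. We give a short,
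self-contained proof of this theorem, in which the only subroutine is
reachability in an unweighted graph. On $n$ rows the algorithm takes time
$O(2^{(|\Sigma|+1)^m}mn^2)$, a factor $k$ below the original bound. We also give
short proofs of their two hardness results, both over unbounded alphabets:
W[1]-hardness in the number of suppressions together with $k$, and APX-hardness
for three columns and $k=3$.
\end{abstract}

\section{Introduction}

Removing the names from a table of personal records is not enough to protect the
people it describes, because a rare combination of attributes can single out a
row. In the $k$-anonymity model~\cite{SS}, entries are replaced by the symbol $*$
until every row coincides with at least $k-1$ others. Each replacement destroys
information, so their number should be minimized.

This optimization problem is NP-hard~\cite{MW}, and it is APX-hard already on
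binary tables with $k=3$~\cite{BDD}. Its parameterized complexity was first
studied systematically in~\cite{CEW}. Beretta et al.~\cite{BBDDP} continued that
study, and their main theorem~\cite[Theorem~10]{BBDDP} is an exact algorithm with
stated running time $O(2^{(|\Sigma|+1)^m}kmn^2)$. The point is that $k$ is not a
parameter, as it is in the kernelization of Blocki and Williams~\cite{BW}.

The algorithm of~\cite{BBDDP} tries every set of vectors that could be the rows
of the anonymized table. For each set it distributes the input rows by a maximum
weight matching, in a graph with six classes of vertices and five kinds of edges.
The simplest later approach we know is that of Bredereck, Nichterlein,
Niedermeier and Philip~\cite{BNNP}, where each guess is completed by a minimum
cost flow. Their result also holds for a smaller parameter, the number of
distinct rows, which we do not treat.

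In this paper we keep the enumeration of~\cite{BBDDP}, but we need no matching or
flow algorithm and no encoding into those problems. The idea is to grow each set
of vectors in order of number of stars. A new vector is then the most expensive
one, so it should receive only the rows that have nowhere else to go. If these
are fewer than $k$, each missing row is found by one graph search. That last step
is the classical augmenting path argument behind successive shortest
paths~\cite{AMO}. The observation that unweighted paths suffice when the cost
depends only on the loads is familiar from semi-matchings~\cite{HLLT}. We prove
in a few lines everything we need from these ideas.

We also reprove the other two results of~\cite{BBDDP}; see
Table~\ref{tab:proofs}. For W[1]-hardness the construction is theirs up to small
changes, and only the analysis is shorter. For APX-hardness the reduction is
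different. The three-column reductions of~\cite{BBDDP} and of Chakaravarthy,
Pandit and Sabharwal~\cite{CPS} build a gadget of several rows for each vertex of
a cubic graph. We instead follow the set packing encoding of~\cite{MW,BW}, which
takes $27$ columns in~\cite{BW}, and use Brooks' theorem to fit it into three.

\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{|p{3.1cm}||p{4.2cm}|p{3.9cm}|}
\hline
Result & Proof in~\cite{BBDDP} & Proof given here\\
\hline\hline
W[1]-hard in $e,k$ & case analysis of the clusters & one count of rows\\
\hline
FPT in $|\Sigma|,m$ & maximum weight matching & unweighted reachability\\
\hline
APX-hard, $m=k=3$ & gadgets, canonical solutions & one row per edge, exact cost\\
\hline
\end{tabular}
\caption{The three results and their proofs; $e$ is the number of suppressions
allowed. The alphabet is unbounded in both hardness results.}
\label{tab:proofs}
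\end{table}

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:w1} proves
W[1]-hardness. The main theorem is proved in Section~\ref{sec:fpt}, and
APX-hardness in Section~\ref{sec:apx}. The last three sections are independent of
each other.

\section{Preliminary Definitions}
\label{sec:pre}

We use the terminology of~\cite{BBDDP}. A table $R$ consists of $n$ \emph{rows},
which are vectors of length $m$; equal rows count as separate elements of $R$.
Let $\Sigma_j$ be the set of symbols occurring in column $j$, and let
$|\Sigma|=\max_j|\Sigma_j|$. A \emph{cluster} is a set $P$ of at least $k$ rows.
Its \emph{cost} $c(P)$ is $|P|$ times the number of columns that are not constant
on $P$. A \emph{solution} is a partition $\Pi$ of $R$ into clusters, and
$c(\Pi)=\sum_{P\in\Pi}c(P)$. We assume $1\le k\le n$, so that a solution exists.

\begin{Problem}$k$-AP.\\
\textbf{Input}: a table $R$ and an integer $k$.\\
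\textbf{Output}: a solution of minimum cost.
\end{Problem}

The decision version asks for a solution of cost at most a given integer $e$. We
write $\langle Y\rangle$-AP for the problem with parameters $Y$, and $3$-AP($3$)
for the case $k=m=3$.

A \emph{resolution vector} is an element $x$ of
$S=\prod_{j=1}^m(\Sigma_j\cup\{*\})$, and $\del(x)$ is its number of stars. Thus
$|S|\le(|\Sigma|+1)^m$. A row $r$ and a vector $x$ are \emph{compatible} if
$x[j]\in\{r[j],*\}$ for all $j$. The resolution vector of a cluster has the
common symbol in each constant column and a star in every other column.
Undirected graphs are simple, and running times refer to the usual unit-cost RAM.

\section{W[1]-hardness of $\langle e\rangle$-AP and $\langle e,k\rangle$-AP}
\label{sec:w1}

Deciding whether a graph $G=(V,E)$ has a clique on $h$ vertices is W[1]-hard with
parameter $h$~\cite{DF}. Assume $h\ge2$ and $E\ne\emptyset$, and set
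\[
q=\binom h2,\qquad k=2q,\qquad e=3hk.
\]
The table $R$ has a column for each vertex and $2h$ further columns. It contains
$q$ rows made of zeros and, for each edge $f$, exactly $k+1$ copies of a row
$r_f$. This row has the symbol $f$ in the $2h$ further columns and in the columns
of the two endpoints of $f$, and has $0$ elsewhere.

Call a cluster \emph{mixed} if its rows are not all equal. The other clusters
cost nothing. The symbol $f$ occurs only in copies of $r_f$, so a column is
constant on a mixed cluster $P$ exactly when it is zero on $P$. Hence, if $V(P)$
is the set of endpoints of the edges represented in $P$,
\begin{equation}\label{eq:mixed}
c(P)=|P|\,\bigl(2h+|V(P)|\bigr).
\end{equation}

\begin{Lemma}
The table $R$ has a solution of cost at most $e$ if and only if $G$ has a clique
on $h$ vertices.
\end{Lemma}
\begin{proof}
Given a clique, put the zero rows together with one copy of $r_f$ for each of its
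$q$ edges. This cluster costs $3hk=e$. Every $r_f$ has at least $k$ copies left,
and they form a cluster of cost $0$.

Conversely, take a solution of cost at most $e$. By~\eqref{eq:mixed}, fewer than
$e/(2h)=3q$ rows lie in mixed clusters. As $3q<2k$, there is at most one mixed
cluster. The zero rows are too few to form a cluster, so there is exactly one,
say $P$, and it contains all of them. Then $P$ has fewer than $2q=k$ nonzero
rows. So each $r_f$ has a copy in a cluster that is not mixed. That cluster uses
at least $k$ copies and leaves at most one for $P$. Therefore $P$ represents at
least $k-q=\binom h2$ distinct edges. By~\eqref{eq:mixed} they have at most $h$
endpoints, so they form a clique on $h$ vertices.
\end{proof}

We may assume $h\le|V|$, so the construction takes polynomial time. Since $e$ and
$k$ depend only on $h$, both $\langle e\rangle$-AP and $\langle e,k\rangle$-AP
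are W[1]-hard over unbounded alphabets.

\section{An incremental FPT algorithm for \smAP}
\label{sec:fpt}

For $A\subseteq S$, let $R(A)$ be the set of rows compatible with some vector of
$A$. An \emph{assignment to $A$} is a map $\varphi\colon R(A)\to A$ that sends
each row to a compatible vector. The \emph{load} of $x\in A$ is
$\ell_\varphi(x)=|\varphi^{-1}(x)|$, and the cost of $\varphi$ is
\[
c(\varphi)=\sum_{x\in A}\ell_\varphi(x)\,\del(x).
\]
An assignment is \emph{feasible} if all its loads are at least $k$.

It suffices to find a cheapest feasible assignment over all sets $A$ with
$R(A)=R$. Indeed, a solution of $k$-AP gives such an assignment of the same cost,
by sending each row to the resolution vector of its cluster. Conversely, the sets
$\varphi^{-1}(x)$ of such an assignment form a solution of cost at most
$c(\varphi)$.

\subsection{Building the assignments}

Given an assignment $\varphi$, draw an arc $u\to v$ between two of its vectors
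whenever some row assigned to $u$ is compatible with $v$. Let $x$ have load less
than $k$. A \emph{donor} for $x$ is a vector $y$ of load greater than $k$ from
which $x$ is reachable. To \emph{shift} from $y$ to $x$, take a simple path from
$y$ to $x$ and, for each of its arcs $u\to v$, move one such row from $u$ to $v$.
The load of $y$ drops by one, that of $x$ rises by one, and no other load
changes. So the cost changes by $\del(x)-\del(y)$, whichever path is used.

Fix an order of $S$ in which $\del$ is nondecreasing. We call
Algorithm~\ref{alg:extend} on the empty set with the empty assignment, and we
output the solution given by the cheapest assignment recorded.

\begin{algorithm}[htb]
\KwIn{a set $A\subseteq S$ and a feasible assignment $\alpha$ to $A$}
\If{$R(A)=R$}{record $\alpha$\;}
\ForEach{$x\in S$ that comes after all vectors of $A$}{
  $\varphi\gets\alpha$, extended by sending $R(A\cup\{x\})\setminus R(A)$ to $x$\;
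  \While{$\ell_\varphi(x)<k$ and $x$ has a donor}{
    shift to $x$ from a donor $y$ with largest $\del(y)$\;}
  \If{$\ell_\varphi(x)\ge k$}{\textsc{Extend}$(A\cup\{x\},\varphi)$\;}
}
\caption{\textsc{Extend}$(A,\alpha)$}
\label{alg:extend}
\end{algorithm}

\begin{Example}
Let $k=2$ and let $R$ consist of $ac$, $ab$, $bb$ and four copies of $aa$. Adding
the vectors $aa$, $a{*}$, ${*}b$ in this order gives them loads $4$, $2$, $1$. A
shift along $aa\to a{*}\to{*}b$ then produces the clusters $\{aa,aa,aa\}$,
$\{aa,ac\}$ and $\{ab,bb\}$, of total cost $4$.
\end{Example}

\subsection{Proving that the assignments are optimal}

Fix $A\subseteq S$ and a vector $x$ that comes after all vectors of $A$. For
$0\le i\le k$, call an assignment to $A\cup\{x\}$ \emph{$i$-feasible} if $x$ has
load at least $i$ and every other vector has load at least $k$. The first lemma
settles the case $i=0$, and the second passes from $i$ to $i+1$.

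\begin{Lemma}\label{lem:open}
If a $0$-feasible assignment exists, then $A$ has a feasible assignment. A
cheapest feasible assignment to $A$, extended by sending
$R(A\cup\{x\})\setminus R(A)$ to $x$, is a cheapest $0$-feasible assignment.
\end{Lemma}
\begin{proof}
Take any $0$-feasible assignment, and move each row of $R(A)$ assigned to $x$ to
a compatible vector of $A$. No load in $A$ drops, and by the order of $S$ the cost
does not rise. The result is a feasible assignment to $A$, extended as in the
statement. Every such extension is $0$-feasible and adds the same amount to the
cost.
\end{proof}

\begin{Lemma}\label{lem:shift}
Let $\varphi$ be a cheapest $i$-feasible assignment, with $\ell_\varphi(x)=i<k$.
If an $(i+1)$-feasible assignment exists, then a cheapest one is obtained from
$\varphi$ by a shift from some donor to $x$.
\end{Lemma}
\begin{proof}
Let $\psi$ be a cheapest $(i+1)$-feasible assignment. Consider the directed
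multigraph with an arc $\varphi(r)\to\psi(r)$ for each row $r\in R(A\cup\{x\})$.
Its out-degrees are the loads of $\varphi$, and its in-degrees are the loads of
$\psi$. No arc enters the set of vectors that can reach $x$ from outside that
set, so on it the in-degrees sum to at most the out-degrees. The set contains
$x$, and $\ell_\psi(x)>\ell_\varphi(x)$. Hence it also contains a vector $y\ne x$
with $\ell_\varphi(y)>\ell_\psi(y)\ge k$.

Exchange the values of $\varphi$ and $\psi$ on the rows of a simple path from $y$
to $x$, and call the results $\varphi'$ and $\psi'$. Then $\varphi'$ arises from
$\varphi$ by a shift from the donor $y$, so it is $(i+1)$-feasible. Compared with
$\psi$, the assignment $\psi'$ has one more row at $y$ and one fewer at $x$, so
it is $i$-feasible and $c(\psi')\ge c(\varphi)$. Since
$c(\varphi')+c(\psi')=c(\varphi)+c(\psi)$, we get $c(\varphi')\le c(\psi)$.
\end{proof}

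\begin{Theorem}\label{thm:main}
For every table and every $1\le k\le n$, an optimal solution of $k$-AP can be
computed in time $O(2^{(|\Sigma|+1)^m}mn^2)$. In particular, within this time we
can find a solution of cost at most $e$ or report that none exists, and
\smAP{} is in FPT.
\end{Theorem}
\begin{proof}
We show by induction on the size of a set that \textsc{Extend} is called on it
exactly when it has a feasible assignment, and then with a cheapest one. This
proves that the output is optimal. The claim is clear for the empty set, so
consider $A\cup\{x\}$ with last vector $x$. If $A$ has no feasible assignment,
then by Lemma~\ref{lem:open} neither has $A\cup\{x\}$, and no call is made on
either set.

Otherwise the while loop keeps $\varphi$ a cheapest $i$-feasible assignment for
$i=\min\{k,\ell_\varphi(x)\}$. This holds initially by Lemma~\ref{lem:open},
because $i$-feasible assignments are $0$-feasible. It is preserved by
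Lemma~\ref{lem:shift}, because a donor with largest $\del(y)$ gives a cheapest
shift. If the loop ends with $i=k$, the call is made with a cheapest feasible
assignment. If it ends with $i<k$, then $x$ has no donor, so by
Lemma~\ref{lem:shift} no feasible assignment exists, and no call is made.

The body of the outer loop runs at most once for each nonempty subset
$A\cup\{x\}$ of $S$. It performs at most $k$ backward searches from $x$, each of
which finds all donors together with their paths. A search tests each of the
$|A|+1$ vectors against at most $n$ rows, in time $O(m)$ per test. As $\alpha$ is
feasible, $k(|A|+1)\le n+k\le2n$. So the body takes time $O(mn^2)$, apart from
the recursive call. There are at most $2^{(|\Sigma|+1)^m}$ subsets, and listing
$S$ in order takes time $O(mn^2+m|S|)$.
\end{proof}

\section{APX-hardness of $3$-AP($3$) without gadgets}
\label{sec:apx}

We use two published results. Minimum Vertex Cover is APX-hard on cubic
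graphs~\cite{AK}. A graph of maximum degree three with no component equal to
$K_4$ has a proper vertex colouring with three colours~\cite{Brooks}, and one can
be found in polynomial time~\cite{Lovasz}.

Let $G=(V,E)$ be cubic. Components equal to $K_4$ can be covered optimally and
discarded, so we assume there are none and colour $G$ properly with $1,2,3$. The
table $R$ has one row $r_f$ for each edge $f$, where for $j=1,2,3$
\[
r_f[j]=
\begin{cases}
v&\text{if $f$ has an endpoint $v$ of colour $j$,}\\
f&\text{otherwise.}
\end{cases}
\]
Let $R_v$ be the set of the three rows whose edges contain the vertex $v$.

\begin{Lemma}\label{lem:apx}
In polynomial time, a solution $\Pi$ of $3$-AP($3$) on $R$ yields a vertex cover
$C$ of $G$ with $c(\Pi)=|E|+3|C|$, and a vertex cover $C$ yields a solution of
cost at most $|E|+3|C|$.
\end{Lemma}
\begin{proof}
An edge symbol occurs only once in $R$, and a vertex symbol $v$ occurs only in
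the rows of $R_v$. So the only clusters with a constant column are the sets
$R_v$. Each $R_v$ has exactly one constant column, that of the colour of $v$,
since $R_u\ne R_v$ for $u\ne v$. Given $\Pi$, let $I=\{v:R_v\in\Pi\}$. As
$2|E|=3|V|$, we have
\begin{equation}\label{eq:cover}
c(\Pi)=3|E|-3|I|=|E|+3|V\setminus I|.
\end{equation}
Two sets $R_u$ and $R_v$ with $u\ne v$ meet exactly when $u$ and $v$ are
adjacent. Hence $I$ is independent and $V\setminus I$ is a vertex cover.

Conversely, given a vertex cover $C$, take the disjoint clusters $R_v$ with
$v\notin C$. Since $3$ divides $|E|$, the number of remaining rows is a multiple
of $3$. If there are any, they form one more cluster. By~\eqref{eq:cover} the
cost is at most $|E|+3|C|$.
\end{proof}

Let $\tau$ be the minimum size of a vertex cover of $G$. By Lemma~\ref{lem:apx}
the optimum for $R$ is $|E|+3\tau$, which is at most $6\tau$ because each vertex
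covers three edges. Moreover, a solution whose cost exceeds the optimum by $d$
yields a vertex cover of size $\tau+d/3$. This is an L-reduction, so
$3$-AP($3$) is APX-hard over unbounded alphabets.

\end{document}
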